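# The Cost of Latency at the Stability Limit: A Sharp Logarithmic Law for Control over an AWGN Channel with Packet Feedback and a Reliable Header

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable scalar plant with bounded, continuously distributed disturbances is controlled over an additive white Gaussian noise (AWGN) channel. Packets have $n$ symbols, and each meets a power constraint $P$. Every received packet is fed back, and every packet has an error-free header of $O(\log n)$ bits. The least achievable $\eta$-th moment of the state grows exponentially with the latency $n$. We determine the exponent to leading order as $P$ decreases to the stability limit $P_0$. It equals $(c+o(1))\ln\frac1{P-P_0}$, with an explicit constant $c$. The lower bound holds for all coding and control schemes, with or without the header and the feedback. The matching scheme uses both. It superimposes unfinished retransmissions on new data, with an amplitude boost that grows geometrically with their age.

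## I. Introduction

In a wireless networked control system (WNCS), longer packets are more reliable but leave the plant uncontrolled for longer. A designer therefore needs to know which signal-to-noise ratios (SNRs) allow long packets, and what those packets cost in control performance.

Stability conditions are known for noiseless links [1] and links of random rate [2]. Sahai and Mitter [3] reduced stabilization over a noisy channel to anytime communication. Sahai [4] bounded the anytime reliability of discrete memoryless channels with feedback. For symmetric channels, he attained the bound using an error-free side channel of arbitrarily small rate. Together, these results give the stability limit $E_0(\eta)=\eta\ln|a|$, where $a$ is the plant pole and $E_0$ is Gallager's function. They do not determine how the optimal cost depends on the packet length.

Liu et al. [5] applied the finite-blocklength approximation of [6] to a WNCS with ideal error detection; see also [7]. They found that arbitrarily long packets stabilize the plant above a certain SNR. They bounded the cost of one zooming quantizer and identified cost minimization as an open problem. Lower bounds valid for all schemes can be obtained from channel capacity [8] or from the estimation error after a single packet [9]. Neither approach gives a cost exponent that diverges at the stability limit.

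This paper finds the cost of latency near that limit. Its contributions are as follows.

- **A lower bound for all schemes.** The cost exponent diverges at least as fast as $c\ln\frac1{P-P_0}$. This holds even with unlimited memory, full packet feedback and $o(n)$ error-free bits per packet.
- **A matching scheme.** With packet feedback and an error-free header of $O(\log n)$ bits, a layered retransmission scheme attains the same constant $c$.

The formula for the stability limit is the Gaussian form of the one in [3], [4]. To our knowledge, the logarithmic law and its constant are new. The converse uses guessing moments [10], the single-crossing property of the estimation error [11], and the drift bound on relative entropy [12]. The scheme uses superposition coding [13] and Ahlswede's list reduction with feedback [14].

Sec. II gives the model and Sec. III the result. Sec. IV proves the lower bound. Secs. V and VI construct and analyze the scheme, and Sec. VII concludes.

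*Notation:* Information is measured in nats. We write $Y^k=(Y_1,\dots,Y_k)$, $s^+=\max(s,0)$ and $\psi(s)=s-1-\ln s$.

## II. System Model

### A. Dynamic Plant System

The plant is
$$x_{t+1}=ax_t+u_t+w_t,\qquad |a|>1.\tag{1}$$
The initial state is bounded. The disturbances are i.i.d. and bounded, with a density that is bounded away from zero on some interval. The initial state, disturbances and channel noise are mutually independent. Put $R=\ln|a|$ and $\Lambda=a^n$.

### B. Communications Through the AWGN Channel

Packet $k\ge1$ occupies slots $(k-1)n,\dots,kn-1$. It passes from the controller to the actuator through the channel $W$ given by
$$Y_k=X_k+Z_k,\qquad Z_k\sim N(0,I_n).\tag{2}$$
Every codeword satisfies $|X_k|^2\le nP$.

**Assumption 1.** The controller learns $Y_k$ at the end of packet $k$. Each packet has a header $S_k$ of $h_n$ bits, received without error.

The header is a zero-rate version of the side channel in [4]. The model of [5] similarly idealizes its check symbols, but uses only one verdict bit and one feedback bit per packet.

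### C. Coding and Control

A *scheme* chooses $(X_k,S_k)$ as a measurable function of $x_0,\dots,x_{(k-1)n}$ and $Y^{k-1}$. It chooses $u_t$ as a measurable function of those $(Y_k,S_k)$ with $kn-1\le t$. For a fixed $\eta>0$, its cost is
$$\mathcal A=\limsup_{t\to\infty}\mathsf E|x_t|^\eta.\tag{3}$$
The cost in [5] is the case $\eta=2$.

**Definition 1.** Consider sequences of schemes indexed by $n$.

- $\underline\chi(P)$ is the infimum of $\liminf_n\frac1n\ln\mathcal A$ over sequences with $h_n=o(n)$.
- $\overline\chi(P)$ is the infimum of $\limsup_n\frac1n\ln\mathcal A$ over sequences with $h_n=O(\log n)$.

Both functions are nonincreasing, and $0\le\underline\chi\le\overline\chi$.

## III. The Latency, SNR and Cost Tradeoff

Define $\theta>1$, $\alpha$, $\lambda$ and $\sigma$ by
$$P=\frac{(\theta-1)(\theta+\eta)}{\theta},\quad \alpha=\frac{\theta}{\theta+\eta},\quad\lambda=1-\alpha,\quad\sigma^2=(1+\eta)\alpha.\tag{4}$$
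Then $\sigma^2>1$ and $\alpha^2P+\sigma^2=\theta$.

The *tilted channel* $V$ is $Y=\alpha X+\sigma Z$. At power $P$, its capacity and its divergence from $W$ per symbol are
$$I_*=\tfrac12\ln\frac{\theta}{\sigma^2},\qquad D_*=\tfrac12\lambda^2P+\tfrac12\psi(\sigma^2)=\tfrac12(\lambda P-\ln\sigma^2).\tag{5}$$
Gallager's function is $E_0=D_*+\eta I_*$. It increases from $0$ to $\infty$, with $dE_0/dP=\lambda/2$. Let $P_0$ solve $E_0=\eta R$, and let $\theta_0$ be the corresponding $\theta$. Define the margin $\gamma=E_0-\eta R$.

**Theorem 1.** In the model of Sec. II, $\underline\chi$ and $\overline\chi$ are finite for $P>P_0$ and infinite for $P\le P_0$. As $P\downarrow P_0$, both equal
$$(c+o(1))\ln\frac1{P-P_0},\qquad c=\eta\,\frac{\ln\frac{\theta_0+\eta}{1+\eta}}{\ln\frac{\theta_0+\eta}{\eta}}.\tag{6}$$

The theorem follows from two bounds.

**Proposition 1.** Let $\gamma>0$, and let the integer $m\ge1$ satisfy $(m+2)\gamma\le\eta R\lambda^m$. Then
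$$\underline\chi(P)\ge2m(\eta I_*-\gamma)-2\eta(1+\eta)R.\tag{7}$$

**Proposition 2.** For all sufficiently small $\epsilon>0$ and all $0<\gamma<1$,
$$\overline\chi(P)\le(1+C\epsilon)\frac{2\eta I_*}{\ln(1/\lambda)}\ln\frac1\gamma+C_\epsilon .$$
Here $C$ depends only on $(a,\eta)$, and $C_\epsilon$ only on $(a,\eta,\epsilon)$.

*Proof of Theorem 1.* We have $\ln\frac1\gamma=\ln\frac1{P-P_0}+O(1)$ and $2\eta I_*/\ln\frac1\lambda\to c$. The largest $m$ allowed in Proposition 1 is $\big(\ln\frac1\gamma-O(\ln\ln\frac1\gamma)\big)/\ln\frac1\lambda$. Since $\epsilon$ is arbitrary, (6) follows. Monotonicity in $P$ gives the first assertion. ∎

**Remark 1.** A noiseless link with the same timing has cost exponent $2\eta R$. Channel noise therefore acts like a multiplication of the latency by about $\frac{c}{2\eta R}\ln\frac1{P-P_0}$.

## IV. Lower Bound Without Memory Constraint

The proof replaces $W$ by channels that hide an old part of the state for $2m$ packets. For the first $m$ packets, the uncertainty about that part decays at most geometrically. For the next $m$, we stop all further leakage at a geometrically growing price. Both ratios come from the following lemma.

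**Lemma 1.** Let $X$ take finitely many values, with $|X|^2\le nP$, and put $\kappa=I_*-\frac1nI(X;\alpha X+\sigma Z)$. There are channels $V_1$ and $V_2$, each with $I(X;Y)\le n(I_*-\kappa)$, such that
$$\tfrac1nD(V_1\|W|X)\le D_*-\frac{\eta^2}{\theta}\kappa,\qquad \tfrac1nD(V_2\|W|X)\le D_*+(\theta+2\eta)\kappa.\tag{8}$$
The output law of $V_2$ is exactly $N(0,\theta I_n)$.

*Proof.* See Appendix A. ∎

We now prove Proposition 1. Take any finite $\chi>\underline\chi(P)$, and schemes with $\mathcal A\le e^{n\chi}$ along a subsequence of $n$. Fix the horizon $K=2m(\lceil\chi/\gamma\rceil+2)$. Below, $\lesssim$ and $\gtrsim$ denote inequalities up to an additive $o(1)$ as $n\to\infty$.

### A. Reduction to a Stream of Symbols

Choose $K$ consecutive packets so late that $\mathsf E|x_t|^\eta\le2e^{n\chi}$. Shift time so that they are packets $1,\dots,K$. Let $\omega_k$ be the disturbance in the slot just before packet $k$.

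Rescale the state so that the disturbance density is bounded below on an interval of length $1/2$, and put $M=\lfloor|\Lambda|/4\rfloor$. The law of $\omega_k$ dominates a constant multiple of the law of $\omega_k^0+2J_k/|\Lambda|$. Here $J_k$ is uniform on $\{0,\dots,M-1\}$ and $\omega_k^0$ is an independent uniform offset. Substituting these laws increases the moments by at most a constant factor.

By averaging, we may fix all randomness other than $J^K$ and $Z^K$ so that, for every $k\le K$,
$$\xi_k:=x_{kn}-\omega_{k+1}=b_k(J^k)-g_k(Y^k,S^k),\qquad \mathsf E|\xi_k|^\eta\le e^{n\chi+o(n)}.\tag{9}$$
Here $b_k=\sum_{j\le k}\Lambda^{k+1-j}\omega_j$, and $g_k$ is a fixed function. Summing geometric series gives two facts:

- Distinct sequences $J^k$ give values of $b_k$ at least $1$ apart.
- For $k'>k$, the difference $\Lambda^{k-k'}b_{k'}-b_k$ lies in a fixed interval of length $1$.

Let $\mathbb P$ be the resulting law. Both $X_k$ and $S_k$ are functions of $(J^k,Y^{k-1})$. The header sequence $S^K$ has at most $L=e^{o(n)}$ values.

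Let $G_k$ be the rank of $J^k$ in order of decreasing posterior probability given $Y^k$. Put $\phi_k=-\frac1n\ln\mathsf EG_k^\eta$, with $\phi_0=0$. This order minimizes the $\eta$-th moment of the rank. Ordering instead by the distance from $b_k$ to the set $\{g_k(Y^k,s)\}_s$ gives rank at most $L(2|\xi_k|+1)$. Hence $-\chi\lesssim\phi_k\le0$.

There is therefore a $k_0\le K-2m$ such that $\phi_k\ge\phi_{k_0}-\gamma$ for $k_0\le k\le k_0+2m$. To find it, start at $0$ and move to any index that violates this condition. Each move lowers $\phi$ by more than $\gamma$, so there are at most $\chi/\gamma+1$ moves.

### B. The Slack and One Packet

For any law $Q$ of $(J^k,Y^k)$ with $k_0\le k\le k_0+2m$, define the *slack*
$$s(Q)=\tfrac1n\big[D(Q\|\mathbb P)-\eta H_Q(J^k|Y^k)\big]-\phi_{k_0}+\gamma.$$
Gibbs' inequality gives $D(Q\|\mathbb P)\ge\eta\mathsf E_Q\ln G_k+n\phi_k$. Applied with weights proportional to $1/G_k$, it also gives $\mathsf E_Q\ln G_k\ge H_Q(J^k|Y^k)-\ln(1+k\ln M)$. Thus
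$$s(Q)\gtrsim0\quad\text{for every }Q.\tag{10}$$

Let $k<k_0+2m$. Extend $Q$ by drawing $J_{k+1}$ independently and uniformly, and then drawing $Y_{k+1}$ from a kernel $V'$. By the chain rule, the slack changes by
$$\tfrac1n\big[D(V'\|W|J^{k+1},Y^k)+\eta I(J^{k+1};Y_{k+1}|Y^k)\big]-\eta R+o(1).\tag{11}$$

Let $U$ be a discrete function of $(J^{k+1},Y^k)$, and put $\Delta=\frac1nH(U|Y^k)$. Apply Lemma 1 to the law of $X_{k+1}$ given $(U,Y^k)$, and let $\kappa$ be the average of the resulting deficits.

With $V'=V_1$, the mutual information in (11) is at most $n(\Delta+I_*-\kappa)$. Since $\eta+\eta^2/\theta=\eta/\alpha$, applying (10) to this extension yields
$$\kappa\lesssim\alpha\Delta+\frac\alpha\eta\big(s(Q)+\gamma\big).\tag{12}$$
The channel $V_1$ serves only to establish (12). The two phases below use $V$ and $V_2$.

### C. First Phase

Choose $N$ with $N^{1+\eta}\,\mathbb P(G_{k_0}=N)\ge e^{-n\phi_{k_0}}/(1+k_0\ln M)$. Such an $N$ exists because $\sum_{N\le M^{k_0}}1/N\le1+k_0\ln M$.

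Under the initial law $Q$, draw $Y^{k_0}$ from $\mathbb P(\,\cdot\,|G_{k_0}=N)$. Then draw $J^{k_0}$ uniformly from the $N$ most likely sequences. Put $r_0=\frac1n\ln N$ and $d_0=-\frac1n\ln\big(N\,\mathbb P(G_{k_0}=N)\big)$. Then
$$dQ/d\mathbb P\le e^{nd_0},\qquad d_0\lesssim\eta r_0+\phi_{k_0},\qquad s(Q)\lesssim\gamma.\tag{13}$$

Given $Y^{k_0}$, sort the $NM$ possible sequences $J^{k_0+1}$ by $b_{k_0+1}$. Divide them into $M$ consecutive groups of size $N$, and let $U$ be the group index. Initially $\Delta_0=R+o(1)$.

Extend $Q$ by $m$ uses of $V$. By (11), the slack after $i$ uses is $\lesssim(i+1)\gamma$. Each use reveals at most $nI_*-n(I_*-\kappa)=n\kappa$ nats about $U$. So (12) gives
$$\Delta_{i+1}\gtrsim\lambda\Delta_i-\alpha(m+1)\gamma/\eta,\qquad\text{and hence}\qquad \Delta_m\gtrsim\lambda^mR-(m+1)\gamma/\eta\ge\gamma/\eta.$$

Put $k_1=k_0+m$. Let $\mathcal E$ be the event on which the following hold at the realized values:

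1. $\ln(dQ/d\mathbb P)\le n(d_0+mD_*)+n^{2/3}$.
2. $-\ln Q(J^{k_1}|Y^{k_1})\ge n(r_0+mR-mI_*)-n^{2/3}$.
3. $-\ln Q(U|Y^{k_1})\ge n\gamma/(2\eta)$.

Condition 1 has probability tending to one, since each term $\ln(V/W)$ has conditional mean at most $nD_*$ and conditional variance $O(n)$.

For condition 2, write the posterior as $N^{-1}M^{-m}\prod V(Y_k|X_k)/q$, where $q$ is the density of the $m$ new outputs given $Y^{k_0}$. Let $\varphi$ be the $N(0,\theta I_n)$ density. By Markov's inequality, $q\ge n^{-1}\prod\varphi(Y_k)$ with probability at least $1-1/n$. Each term $\ln(V/\varphi)$ has conditional mean at most $nI_*$ and conditional variance $O(n)$. So condition 2 also has probability tending to one.

The variable in condition 3 has mean $n\Delta_m$. Its second moment is $O(n^2)$, because $U$ has $M$ values. By the Paley–Zygmund inequality, $Q(\mathcal E)$ is bounded away from zero.

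Replace $Q$ by its conditional law given $\mathcal E\cap\{Q(\mathcal E|Y^{k_1})\ge1/n\}$. This event has probability at least $Q(\mathcal E)-1/n$, and the conditioning raises each posterior probability by a factor of at most $n$. The new law therefore satisfies
$$\tfrac1nD(Q\|\mathbb P)\lesssim d_0+mD_*,\qquad s(Q)\lesssim(m+1)\gamma,\qquad \max_uQ(u|Y^{k_1})\le\frac1{nL}.$$

### D. Second Phase

For each $Y^{k_1}$, merge the values of $U$ into at most $nL+1$ classes, each of posterior probability at most $2/(nL)$. Let $U'$ be the class. Its entropy is $o(n)$.

Extend $Q$ by $m$ uses of $V_2$, constructed conditionally on $(U',Y^k)$. Each new output is independent of $(U',Y^k)$, so the posterior of $U'$ does not change.

Let $s_i$ and $\kappa_i$ be the slack and the deficit after $i$ of these uses. By (8), (11) and (12),
$$\kappa_i\lesssim\frac\alpha\eta(s_i+\gamma),\qquad s_{i+1}\lesssim s_i+\gamma+(\theta+\eta)\kappa_i\lesssim\frac{s_i+\gamma}\lambda .$$
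Induction gives $s_i+\gamma/\alpha\lesssim\lambda^{-i}(m+2)\gamma/\alpha$, and so $\kappa_i\lesssim R\lambda^{m-i}$. Thus $\sum_{i<m}\kappa_i\lesssim\eta R/\theta$. At time $k_2=k_0+2m$ we obtain
$$\tfrac1nD(Q\|\mathbb P)\lesssim d_0+2mD_*+(1+2\eta)\eta R.$$

Let $F=\{|\xi_{k_2}|>\frac12N|\Lambda|^{2m-1}\}$. Outside $F$, the value $b_{k_0+1}$ lies in one of $L$ intervals of length $N+1$ determined by $Y^{k_2}$. Each interval meets at most three groups. Hence $Q(F^c)\le6/n$.

Now apply the inequality $D(Q\|\mathbb P)\ge Q(F)\ln\frac1{\mathbb P(F)}-\ln2$, and bound $\mathbb P(F)$ by Markov's inequality and (9). This gives
$$\eta r_0+(2m-1)\eta R-\chi\lesssim d_0+2mD_*+(1+2\eta)\eta R.$$
Since $d_0\lesssim\eta r_0$ and $\eta R-D_*=\eta I_*-\gamma$, (7) follows. ∎

**Remark 2.** The proof still works if $S_k$ depends on $Y_k$. It therefore also covers the ideal error detection of [5].

## V. Construction of a Layered Retransmission Scheme

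Finishing one message before starting the next can waste most of a packet, whereas the margin permits a waste of only $\gamma$ per packet. The scheme below finishes old messages in low-power layers, placed on top of new data.

### A. Layered Packets

A bit string has *size* $\Delta$ if it has $n\Delta/\ln2$ bits. Prescribed sizes are rounded down to whole bits.

A packet carries strings of sizes $\Delta_0,\dots,\Delta_r$, with powers $p_0,\dots,p_r$ that sum to $P$. For $j=r,\dots,0$ in turn, string $j$ selects a unit vector $e_j$ from a codebook orthogonal to $e_{j+1},\dots,e_r$. The codeword is $X=\sum_j\sqrt{np_j}\,e_j$.

For the received vector $Y$, define
$$y_j=\frac{\langle Y,e_j\rangle}{\sqrt n},\qquad \Sigma_j=\frac{|Y|^2}{n}-\sum_{i>j}y_i^2,\qquad \iota_j=\tfrac12\ln\frac{\Sigma_j}{\Sigma_{j-1}}.$$
The deviations of the packet from $W$ and from $V$ are measured by
$$\mathcal N=\tfrac12\sum_j(y_j-\sqrt{p_j})^2+\tfrac12\psi(\Sigma_{-1}),\qquad \mathcal D=\sum_j\frac{(y_j-\alpha\sqrt{p_j})^2}{2\sigma^2}+\tfrac12\psi\Big(\frac{\Sigma_{-1}}{\sigma^2}\Big).\tag{14}$$
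Put $\hat{\mathcal N}=\min(\mathcal N,E_0+1)$.

**Lemma 2.** Fix upper bounds on $r$ and on the sizes. For large $n$, there are codebooks with the following property. For each layer $j$, the controller can compute from $Y$ a *remainder* of $\lceil n(\Delta_j-\iota_j)^+/\ln2\rceil$ bits and $O(\log n)$ further bits. Together with $Y$, the sizes and strings $j+1,\dots,r$, these determine string $j$. Moreover, $\mathsf Ee^{n\hat{\mathcal N}}\le e^{o(n)}$, uniformly in the strings and powers.

*Proof.* See Appendix B. ∎

Expanding (14) gives
$$\mathcal N+\eta\sum_j\iota_j-E_0=(1+\eta)\mathcal D-\tfrac\eta2\psi(\Sigma_r/\theta)\ \ge\ \mathcal D.\tag{15}$$
The inequality uses $\frac12\psi(\Sigma_r/\theta)\le\mathcal D$, which follows by data processing. Indeed, for a standard Gaussian vector $g$, $\mathcal D$ is the conditional divergence of $N(\sum y_jg_j,\Sigma_{-1})$ from $N(\alpha\sum\sqrt{p_j}g_j,\sigma^2)$. The corresponding marginals are $N(0,\Sigma_r)$ and $N(0,\theta)$.

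### B. Control Policy

Let $\bar x_t$ be the state that (1) would have with $u\equiv0$. The controller knows the past actions, so it knows $\bar x_{kn}$. Let $c_1$ bound $|x_0|$ and $|w_t|/(|a|-1)$, and set $\hat x_0=0$.

If $|\bar x_{kn}-\hat x_k|\le c_1|\Lambda|$, then $|\bar x_{(k+1)n}-\Lambda\hat x_k|\le2c_1\Lambda^2$. A word of $\lceil\log_2(2|\Lambda|)\rceil$ bits thus specifies $\hat x_{k+1}$ to the same accuracy $c_1|\Lambda|$. These words have size $R+o(1)$. They enter a first-in first-out *source queue*, which supplies dummy bits when it is empty.

Suppose that after packet $k$ the actuator knows the words up to index $k-j_k$. It chooses $u_{kn-1}$ so that $x_{kn}=\bar x_{kn}-\Lambda^{j_k}\hat x_{k-j_k}$, and applies zero input in the other slots. Then
$$|x_t|\le2c_1|\Lambda|^{j_k+2}\qquad\text{for }kn\le t<(k+1)n.\tag{16}$$

### C. The Retransmission Rule

Fix a small $\epsilon>0$, and set
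$$B=\frac{E_0+1}\eta,\quad\beta=\frac{\lambda^{-1/2}}{1+4\epsilon/\lambda}>1,\quad T=\Big\lceil\frac{\ln(1/\gamma)}{\ln\beta}\Big\rceil,\quad\mu(i)=\epsilon^5\beta^{i-T}.$$

The controller stores a *bulk string*, a first-in first-out *waiting line*, and strings called *accounts*. The accounts have distinct ages in $\{0,\dots,T\}$. Operation proceeds in cycles, each starting with these stores empty.

Before each *ordinary* packet, the controller takes three steps.

1. It fills the bulk string to size $B$ from the source queue.
2. If the waiting line has size below $\epsilon^{10}$, it moves the whole bulk string to the end of the line and refills the bulk.
3. Unless the preceding packet was frozen (defined below), it opens an account of age $0$. This account takes bits from the head of the line until the total size of the accounts is $\epsilon^{10}$. An empty account is not opened.

The bulk is layer $0$, and the accounts are layers $1,\dots,r$ in order of increasing age. An account of size $\Delta$ and age $i$ has amplitude
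$$\sqrt p=(1-\epsilon)\sqrt{2/\lambda}\,(A+\mu),\qquad A=\sqrt{\eta\Delta},\quad\mu=\mu(i).\tag{17}$$
The accounts use total power $O(\epsilon^{10})$, and the bulk uses the rest.

After the packet, each transmitted string is replaced by its remainder. Accounts with empty remainders are closed. If an account of age $T$ remains open, the packet is *frozen* and the ages stay fixed. Otherwise all ages increase by one.

An ordinary packet is *exceptional* if it is frozen or if $\mathcal D>\epsilon^{11}$. After $\lceil E_0\epsilon^{-14}\rceil$ exceptional packets, the cycle ends with a *flush*. All stored strings are concatenated and sent as one full-power layer. The successive remainders are sent in the same way until one is empty.

After every packet, the next header reports the further bits of Lemma 2, the new lengths, and whether the packet was frozen or exceptional. This takes $O(T\log n)$ bits and lets the actuator follow the bookkeeping. The total stored size, excluding the source queue, never exceeds $3B$.

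## VI. Performance Analysis of the Scheme

Constants in $O(\cdot)$ now depend only on $(a,\eta)$. Terms $o(1)$ vanish as $n\to\infty$ with $\epsilon$ and $\gamma$ fixed, uniformly in time.

### A. Throughput and Delay

The *progress* of a packet is $\Pi=\sum_j\min(\iota_j,\Delta_j)$. The *reserve* of an account is $\rho=2\mu A+\mu^2$.

Let $\mathcal W$ be the total reserve when a packet is sent, and let $\mathcal W'$ be the total after the remainders and ages are updated. Both are $O(\epsilon^{10})$. Define the *gain*
$$\mathcal G=\hat{\mathcal N}+\eta\Pi-E_0-(\mathcal W'-\mathcal W).$$

**Lemma 3.** For small $\epsilon$ and large $n$, every ordinary packet has $\mathcal G\ge-o(1)$. Every exceptional packet has $\mathcal G\ge\epsilon^{14}$.

*Proof.* Rounding changes $\mathcal G$ by $o(1)$, so we ignore it. If $\mathcal N>E_0+1$ or $\iota_0>B$, then $\mathcal G\ge1/2$. Assume neither holds, so that $(y_j)$ has bounded norm.

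*Case $\mathcal D>\epsilon^4$.* Replacing the powers in (14) by $(P,0,\dots,0)$ changes $\mathcal N$ and $\mathcal D$ by $O(\epsilon^5)$. For the modified values, the one-layer case of (15) and $\sigma^2>1$ give $\mathcal N+\eta\iota_0-E_0\ge\mathcal D$. Hence $\mathcal G\ge\epsilon^4-O(\epsilon^5)$.

*Case $\mathcal D\le\epsilon^4$.* For $j\ge1$, put $v_j=(y_j-\alpha\sqrt{p_j})/\sqrt{2\alpha}$. Write $\mathcal D=\mathcal D_0+\|v\|^2/(1+\eta)$. Then $\|v\|=O(\epsilon^2)$, and $\Sigma_j=\theta+O(\epsilon^2)$ for $j\ge0$.

Setting $v=0$, with $y_0$ and $\Sigma_{-1}$ fixed, changes $\Sigma_r$ by $O(\epsilon^2\|v\|)$. Since $\sqrt\psi$ is Lipschitz near $1$, the data-processing bound gives
$$\sqrt{\psi(\Sigma_r/\theta)/2}\le\sqrt{\mathcal D_0}+O(\epsilon^2\|v\|).$$
By (15),
$$\mathcal N+\eta\sum_j\iota_j-E_0\ge\tfrac12\mathcal D_0+(1-O(\epsilon^4))\|v\|^2.\tag{18}$$

Consider one account, and drop its index. We claim that
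$$\rho'-\rho+\eta(\iota-\Delta)^+\le(1-\epsilon^2)v^2.\tag{19}$$
Put $z=\sqrt{\eta\iota}$. Since $\iota=(1+O(\epsilon^2))y^2/(2\theta)$, (17) gives
$$z=(1+O(\epsilon^2))\,\big|(1-\epsilon)\sqrt\alpha(A+\mu)+\sqrt\lambda\,v\big|.$$

If the account closes, then $\rho'=0$ and the left side of (19) is $z^2-(A+\mu)^2$. By Cauchy–Schwarz,
$$z^2\le(1+O(\epsilon^2))\Big[(1-\epsilon)^2\alpha+\frac\lambda{1-\epsilon^2}\Big]\big[(A+\mu)^2+(1-\epsilon^2)v^2\big].$$
The product of the first two factors is $1-2\alpha\epsilon+O(\epsilon^2)\le1$. This proves (19) in this case.

If the account stays open, then $A'^2+z^2=A^2$, so $\sqrt\lambda A'+\sqrt\alpha z\le A$. Also $z\ge(1-2\epsilon)\sqrt\alpha(A+\mu)-\sqrt\lambda|v|$. Therefore
$$\sqrt\lambda A'\le\lambda A-\alpha\mu+2\epsilon(A+\mu)+\sqrt{\alpha\lambda}\,|v|.\tag{20}$$
Multiply by $2\mu/\lambda$, add $\mu^2/\lambda$, and use $2\mu\sqrt{\alpha/\lambda}\,|v|\le\alpha\mu^2/\lambda+v^2$. This gives
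$$\frac{2\mu A'}{\sqrt\lambda}+\frac{\mu^2}\lambda\le\Big(1+\frac{4\epsilon}\lambda\Big)\rho+v^2.$$
Hence $\rho'\le2\beta\mu A'+\beta^2\mu^2\le\rho+(1-\epsilon^2)v^2$, which proves (19).

Summing (19) over the accounts and using (18) gives $\mathcal G\ge\epsilon^2\mathcal D/2$. In a frozen packet, the boost of the oldest account is not multiplied by $\beta$. This adds at least $(\beta^2-1)\epsilon^{10}$ to the bound on $\mathcal G$. ∎

For flush packets, set $\mathcal W=\mathcal W'=0$. By (15), these have $\mathcal G\ge0$, except for the last packet of each flush, which has $\mathcal G\ge-E_0$. The exceptional packets of the same cycle cover this loss. Opening an account adds at most $\gamma/4$ to the reserve, because $\mu(0)\le\epsilon^5\gamma$.

Telescoping the reserves over any $d$ consecutive packets therefore gives, for large $n$,
$$\sum(\hat{\mathcal N}+\eta\Pi)\ge d(E_0-\gamma/2)-E_0-1.\tag{21}$$
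The term $-E_0$ allows for the first flush, whose cycle may have begun earlier.

**Lemma 4.** After packet $k+1$, the actuator knows all bits taken from the source queue for packets $1,\dots,k$, except for a final segment of size at most $\ell=(I_*+\epsilon)T+C_\epsilon$.

*Proof.* In a non-exceptional ordinary packet, $\Pi\le I_*+\epsilon$ and $\|v\|=O(\epsilon^{11/2})$. By (20), $A_j'\le(\sqrt\lambda+O(\epsilon))A_j+|v_j|$. The total size of the accounts thus falls to at most $(\lambda+O(\sqrt\epsilon))\epsilon^{10}$. So the next Step 3 removes at least $\alpha\epsilon^{10}/2$ from the waiting line.

A cycle has at most $C_\epsilon$ exceptional packets. Hence, unless a flush intervenes, the current bulk string moves to the waiting line and then wholly into accounts within $C_\epsilon$ packets. Every account closes within $T+C_\epsilon$ packets of being opened.

Once an account and all older accounts have closed, Lemma 2 recovers their entire histories. One starts with the oldest account and works backward in time within each account. Once this has happened for all accounts cut from a bulk string, the same lemma recovers the earlier versions of that string. These contain the source bits fed into it. A completed flush recovers everything in the same way.

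No bits are admitted during a flush. So the unknown bits were admitted for the last $T+C_\epsilon$ ordinary packets of the current cycle. Their size is at most the progress of these packets plus $3B$. Each exceptional packet has progress at most $3B$, and the bound follows. ∎

### B. Proof of Proposition 2

Let $q_k$ be the size of the source queue just after packet $k$ is loaded. Let $i\le k$ be the last index with $q_i=0$; it exists because $q_1=0$.

No dummy bits are taken for packets $i+1,\dots,k$. The size taken for them is at least $\sum_{j=i}^{k-1}(\Pi_j-o(1))-3B$. By (21),
$$\eta q_k\le\sum_{j=i}^{k-1}\hat{\mathcal N}_j-(k-i)\big(\gamma/2-o(1)\big)+O(1).$$
Sum over the possible values of $i$, and apply the moment bound of Lemma 2 conditionally on the past. This gives
$$\sup_k\mathsf Ee^{n\eta q_k}\le e^{O(n)}\sum_{d\ge0}e^{-nd(\gamma/2-o(1))}\le e^{O(n)}.$$

By Lemma 4, $j_{k+1}\le3+(q_k+\ell)/R$. Then (16) yields $\overline\chi\le\eta\ell+O(1)$. Since $\ln\beta=\frac12\ln\frac1\lambda-O(\epsilon)$, Proposition 2 follows. ∎

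### C. Numerical Results

The proofs depend on a packet only through its dimension and the growth of the plant during it. With one complex symbol per slot, as in [5], they therefore apply with $2n$ in place of $n$ and $R=\frac12\ln|a|$. The table evaluates (4)–(6) for the two plants considered there, with $\eta=2$.

| $a$ | $P_0$ | Coefficient $2c$ per complex symbol | $c/(2\eta R)$ |
|---|---|---|---|
| 1.01 | −15.2 dB | 0.033 | 0.82 |
| 2.1 | 4.3 dB | 1.98 | 0.67 |

For $a=2.1$, each tenfold reduction of $P-P_0$ adds about $1.5n$ slots to the leading term of the equivalent latency in Remark 1.

## VII. Conclusions

With packet feedback and a short error-free header, the optimal cost exponent of a scalar WNCS diverges logarithmically at the stability limit, with the constant in (6). The same ratio $\lambda$ governs how fast old uncertainty can shrink and how fast its protection can grow.

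The result takes $n\to\infty$ before $P\downarrow P_0$. It does not give the exact exponent at intermediate SNRs. Whether the same constant is attainable without the header, or with only one feedback bit per packet, is also left open.

## Appendix A: Proof of Lemma 1

Let $\mathbf B$ be an $n$-dimensional Brownian motion independent of $X$. Observe $O_t=tX+\mathbf B_t$ for $0\le t\le\tau=\alpha^2/\sigma^2$. Put $\hat X_t=\mathsf E[X|O_t]$ and $m(t)=\frac1n\mathsf E|X-\hat X_t|^2$. All integrals below are over $[0,\tau]$.

We use four standard facts.

- The path up to time $t$ has sufficient statistic $O_t$, and $I(X;O_\tau)=\frac n2\int m$ [15].
- $m'=-\frac1n\mathsf E\operatorname{tr}\big(\operatorname{Cov}(X|O_t)^2\big)$ [16]. Hence $m'\le-m^2$.
- The innovation $\hat{\mathbf B}_t=O_t-\int_0^t\hat X_s\,ds$ is a Brownian motion [17].
- A Brownian motion with a bounded adapted drift $b$ has divergence at most $\frac12\mathsf E\int|b|^2$ from Wiener measure [12].

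Let $m_*(t)=P/(1+Pt)$ and $\delta=m_*-m$. Then $\int\delta=2\kappa$, and
$$\delta'\ge m^2-m_*^2\ge-2m_*\delta.$$
So $\delta/m_*^2$ is nondecreasing. For a nondecreasing function $F$, Chebyshev's integral inequality with weight $m_*^2$ gives
$$\int F\delta\ \ge\ 2\kappa\,\frac{\int Fm_*^2}{\int m_*^2}.\tag{22}$$
The inequality reverses when $F$ is nonincreasing.

We evaluate integrals by substituting $dt=-dm_*/m_*^2$, with $m_*(\tau)=P\sigma^2/\theta$. In particular, $\int m_*^2=\alpha^2P^2/\theta$. Both outputs below are functions of the observed path, so both satisfy $I(X;Y)\le n(I_*-\kappa)$.

**The channel $V_1$.** Let $f=m_*/(m_*-\lambda P)$. Its denominator decreases from $\theta-1$ to $(\theta-1)/\theta$, and $f>1$ is increasing. Direct integration gives
$$\int f^2=1,\qquad\int(f-1)^2m_*=2D_*,\qquad\int(f-1)^2m_*^2=\lambda^2P^2.$$
Set
$$Y=\int f\,d\hat{\mathbf B}+\int f^2\hat X\,dt=X+\int f\,\big[d\mathbf B+(1-f)(X-\hat X)\,dt\big].$$
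Without the drift in the bracket, this would be the channel $W$. By the drift bound, data processing and (22),
$$\tfrac1nD(V_1\|W|X)\le\tfrac12\int(f-1)^2m\le D_*-\frac{\lambda^2\theta}{\alpha^2}\kappa=D_*-\frac{\eta^2}\theta\kappa.$$

**The channel $V_2$.** Let $g=\theta m_*/(\alpha P)$ and $Y=\int g\,d\hat{\mathbf B}$. Since $\int g^2=\theta$, we have $Y\sim N(0,\theta I_n)$. Moreover,
$$\tfrac1n\mathsf E\langle X,Y\rangle=\int gm=\alpha P-\int g\delta .$$
As $g$ is decreasing, the reversed form of (22) gives
$$\int g\delta\le\frac{\theta+\sigma^2}{\alpha}\,\kappa=(\theta+2\eta+1)\kappa.$$
Finally,
$$\tfrac1nD(V_2\|W|X)=\tfrac1nI(X;Y)+\tfrac1{2n}\mathsf E|Y-X|^2-\tfrac12(1+\ln\theta)\le D_*-\kappa+\int g\delta.$$
This proves (8). ∎

## Appendix B: Proof of Lemma 2

Constants here may depend on the fixed bounds on $r$ and the sizes.

Draw $M=e^{n\Delta}$ independent uniform points on the unit sphere of $\mathbb R^d$, where $n-r\le d\le n$. The relative Vapnik–Chervonenkis inequality [18, Thm. 5.1] implies that, with positive probability, every half-space of spherical measure $\pi$ contains at most $2M\pi+O(d\ln(2M+1))$ of them. Fix such a codebook for each length and dimension. Embed it in the required orthogonal complement by an isometry determined by the higher layers.

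Order the codewords $e$ of layer $j$ by decreasing $|\langle Y,e\rangle|$. Those ranked no later than $e_j$ lie in two opposite caps whose angle has sine $e^{-\iota_j}$. The caps have total measure at most $e^{-(d-1)\iota_j}$. For large $n$, the rank of $e_j$ is therefore at most $n^3e^{n(\Delta_j-\iota_j)^+}$. Its binary description splits into the remainder and $\lceil3\log_2n\rceil$ further bits.

For the moment bound, the variables $\sqrt n(y_j-\sqrt{p_j})$ are independent standard normals. The variable $\Sigma_{-1}$ is independent of them, with density proportional to $s^{-(r+3)/2}e^{-n\psi(s)/2}$. By Laplace's method, $\mathsf Ee^{(1-\zeta)n\mathcal N}$ stays bounded as $n\to\infty$, for each $0<\zeta<1$. Since $\hat{\mathcal N}\le(1-\zeta)\mathcal N+\zeta(E_0+1)$, the claim follows. ∎
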